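# The Price of Deterministic Noise in Wavelet Shrinkage

Claude

*Autonomous unpublished manuscript*

ABSTRACT Risk bounds for wavelet shrinkage can be proved by confining the Gaussian noise to a cube and then letting an opponent choose it. For solid orthosymmetric classes and losses in dimension $n$, this costs at most a factor of order $\sqrt{\log n}$. We ask how much of the cost is due to the cube, and how much to the opponent. When the cube is replaced by the best set of probability $1/2$, the largest possible cost for a norm is of exact order $(\log n)^{1/3}$. For $\rho$-convex losses it is $(\log n)^{1/(\rho+2)}$. We also find the exponent for each loss in the Besov and Triebel scales. For $L^p$ loss with $1<p<\infty$ and $p\ne2$, it is $1/(p+2)$, and it drops to $(p-1)/(p(p+1))$ if the class is convex. The upper bounds rest on a Gaussian form of the spread lemma of combinatorics. The lower bounds come from classes in which the energy at one resolution level encodes the positions of the coefficients at other levels.

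## 1.1 Introduction

One way to bound the error in estimating a curve or an image is to forget that the noise is random. After a wavelet transform and a change of scale, the usual model for such problems is

$$y_I=\theta_I+z_I,\qquad I\in\mathcal I_n, \tag{1}$$

where $\mathcal I_n$ has $n$ elements, the $z_I$ are independent $N(0,1)$, and $\theta$ lies in a known class $\Theta$. Errors are measured by a loss $\|\cdot\|$. Both class and loss are *solid and orthosymmetric*: reducing the absolute values of coordinates keeps a vector in the class and does not increase its loss.

Donoho, Johnstone, Kerkyacharian & Picard (1995, 1997) analysed (1) by passing to a problem of optimal recovery. Their method is a special case of the following recipe.

1. Choose a convex, solid, orthosymmetric *noise set* $U$ which is likely to contain $z$.

2. Find nonnegative thresholds $\delta=(\delta_I)\in U$ for which the soft-thresholded vector $\eta_\delta(y)=(\mathrm{sgn}(y_I)(|y_I|-\delta_I)_+)_I$ belongs to $\Theta$.

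3. Report $\hat\theta=\eta_\delta(y)$, or $0$ if there are no such thresholds.

They take for $U$ the cube of half-side $\sqrt{2\log n}$, whose corner can always be used in step 2. They then bound the error under the worst noise in $U$, and in doing so lose at most a factor of order $\sqrt{\log n}$.

Could a better noise set remove this factor, or is there a cost in treating the noise as deterministic at all? To make the question precise we allow every noise set and every rule.

**Definition.** The *statistical difficulty* of $\Theta$ is the minimax median error

$$R(\Theta)=\inf\Big\{\omega:\ \text{some }\hat\theta\text{ has }\inf_{\theta\in\Theta}P\{\|\hat\theta(\theta+z)-\theta\|\le\omega\}\ge\tfrac12\Big\}.$$

The *deterministic difficulty* is

$$D(\Theta)=\inf_{P\{z\in U\}\ge1/2}E^*(U),\qquad E^*(U)=\inf_{\hat\theta}\sup_{\theta\in\Theta,\,u\in U}\|\hat\theta(\theta+u)-\theta\|,$$

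where sets and rules are Borel. Clearly $R\le D$. The *price* $\Pi_n$ of a loss is the least number such that $D(\Theta)\le\Pi_nR(\Theta)$ for all closed, solid, orthosymmetric classes. We write $\Pi_n^{\rm cvx}$ when only convex classes are admitted.

We say that a loss has *index* $\rho$ if $\|\theta+\xi\|^\rho\le\|\theta\|^\rho+\|\xi\|^\rho$ for disjointly supported $\theta$ and $\xi$. Norms have index 1, $\rho$-convex losses have index $\rho$, and weighted $\ell^p$ losses have index $p$.

**Theorem 1** *Let $0<\rho<\infty$ and $n\ge3$.*

*[1] For every loss of index $\rho$ and every class $\Theta$ there is a compact, convex, solid, orthosymmetric set $U$ with*

$$P\{z\notin U\}\le n^{-1}+2\exp\{-16(\log n)^{2/(\rho+2)}\}$$

*for which the recipe above satisfies*

$$\sup_{\theta\in\Theta,\,u\in U}\|\hat\theta(\theta+u)-\theta\|\le C_\rho(\log n)^{1/(\rho+2)}R(\Theta).$$

*[2] No choice of noise set and rule improves this order: for all large $n$ there is a loss of index $\rho$ with $\Pi_n\ge c_\rho(\log n)^{1/(\rho+2)}$.*

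The exponent can also be found for individual losses. Below, $\asymp$ denotes equality of order as $n\to\infty$, with constants depending only on the parameters of the loss.

**Theorem 2** *Take a loss from the Besov or Triebel sequence scales, with parameters $(\sigma,p,q)$ and $\sigma\ge0$. Put $s=\sigma+1/2-1/p$. Let $\tau=q$ for a Besov loss and $\tau=p$ for a Triebel loss.*

*[1] If $s\ne0$ and $p,\tau<\infty$, then $\Pi_n\asymp(\log n)^{1/(\tau+2)}$.*

*[2] If in addition $p>1$, $q\ge1$ and $\tau\le p$, then $\Pi_n^{\rm cvx}\asymp(\log n)^{1/(\tau+2p^*)}$, where $p^*=p/(p-1)$.*

*[3] If $s=0$, $p=\infty$ or $\tau=\infty$, then $\Pi_n$ grows no faster than a power of $\log\log n$.*

For unweighted losses the price is far smaller, but it need not be bounded. Let $\log^*n$ be the number of logarithms needed to bring $n$ below 1.

**Theorem 3** *For $\ell^p$ loss, $\Pi_n\asymp1$ if $0<p\le2$ or $p=\infty$, and $\Pi_n\asymp(\log^*n)^{1/p}$ if $2<p<\infty$.*

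*Remarks:*

In a sufficiently regular wavelet basis, the Sobolev norm $W^m_p$, $1<p<\infty$, is equivalent to the Triebel sequence norm with parameters $(m,p,2)$ (Frazier, Jawerth & Weiss 1991). Among these losses, $L^2$ is therefore the only one with a bounded price:

| Loss | All classes | Convex classes |
|---|---|---|
| $L^2$ | $1$ | $1$ |
| $W^m_p$, $(m,p)\ne(0,2)$ | $(\log n)^{1/(p+2)}$ | $(\log n)^{(p-1)/(p(p+1))}$ |
| for example, $W^1_2$ | $(\log n)^{1/4}$ | $(\log n)^{1/6}$ |

For $\rho\ge1$, the exponent in Theorem 1 cannot be lowered even for convex classes. To see this, apply Theorem 2[2] to Besov losses with $q=\rho$ and $p$ large.

The closest earlier result is the bound $\Pi_n\le C\sqrt{\log n}$, which follows from the argument of Donoho et al. (1997) and a hypercube lower bound (Lemma 6 below). It corresponds to the limit $\rho\to0$ of our exponent. We know of no better published bound in this generality, and of no published lower bound that applies to all noise sets. The cube keeps one advantage: our sets depend on the class and the loss, and we do not claim that they are easy to compute.

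For a single linear functional over a convex class, Donoho (1994) matched statistical estimation with optimal recovery up to constants. Polyhedral noise sets go back to Nemirovskii (1985), and Juditsky & Nemirovski (2020) proved them optimal within logarithmic factors for certain convex classes and norms. DeVore, Nowak, Parhi, Petrova & Siegel (2025) connect minimax rates on Besov balls with noiseless recovery. For Euclidean loss, local entropy determines the minimax risk on convex and star-shaped sets (Neykov 2023, Prasadan & Neykov 2024), and we claim no novelty for the case $p=2$ of Theorem 3.

Here is an informal account of the exponent. Coefficients below a height $M$ cost a factor of at most $M$. Above that height, noise can imitate only sparse patterns. A statistician may locate one such pattern with the help of another, but the second must be $e^{cM^2}$ times larger. There is room for about $\log n/M^2$ patterns of such increasing sizes, and together they cost a factor $(\log n/M^2)^{1/\rho}$. The two costs balance at $M=(\log n)^{1/(\rho+2)}$.

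## 1.2 The Sequence Space Model

Inequalities and absolute values of vectors are taken coordinatewise. For a set $A$ of indices, $|A|$ is its cardinality and $\theta1_A$ is the vector equal to $\theta$ on $A$ and zero elsewhere.

From now on *solid* includes orthosymmetric: a set is solid if, together with $\theta$, it contains every $\xi$ with $|\xi|\le|\theta|$. A *class* is a nonempty closed solid subset of $\mathbb R^n$. A *loss of index* $\rho$ is a positively homogeneous function, positive away from the origin, such that

$$|\xi|\le|\theta|\ \Longrightarrow\ \|\xi\|\le\|\theta\|, \tag{2}$$

$$\|\theta+\xi\|^\rho\le\|\theta\|^\rho+\|\xi\|^\rho\quad\text{for disjointly supported }\theta,\xi. \tag{3}$$

Splitting the coordinates according to which of $|\theta_I|$ and $|\xi_I|$ is larger gives, for all $\theta$ and $\xi$,

$$\|\theta+\xi\|\le\kappa\max(\|\theta\|,\|\xi\|),\qquad\kappa=2^{1+1/\rho}. \tag{4}$$

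For the Besov and Triebel losses, $\mathcal I_n$ consists of the dyadic subintervals of $[0,1)$ of lengths $2^{-j}$, $0\le j\le J$, so that $n=2^{J+1}-1$. Write $j(I)$ for the level of $I$ and $\chi_I$ for its indicator function. Then

$$\|\theta\|_{\mathbf b^\sigma_{p,q}}=\Big(\sum_j2^{jsq}\Big(\sum_{j(I)=j}|\theta_I|^p\Big)^{q/p}\Big)^{1/q},\qquad
\|\theta\|_{\mathbf f^\sigma_{p,q}}=\Big\|\Big(\sum_I2^{j(I)(\sigma+1/2)q}|\theta_I|^q\chi_I\Big)^{1/q}\Big\|_{L^p}.$$

Here $0<p,q\le\infty$, with the usual changes at infinity, and $p<\infty$ in the Triebel case. By Minkowski's inequality, these losses have every finite index $\rho\le\min(p,q)$. We shall mostly need their values on indicators.

**Lemma 4** *Let $A_j$ be the part of $A$ at level $j$. Uniformly in $A$ and $n$,*

$$\|1_A\|\asymp\big\|\big(2^{js}|A_j|^{1/p}\big)_j\big\|_{\ell^\tau}. \tag{5}$$

*Proof:* For a Besov loss this is an identity. For a Triebel loss we use an observation from Donoho et al. (1997). Put $a=\sigma+1/2>0$ and $e_j=\sum_{I\in A_j}\chi_I\in\{0,1\}$. At each point, both $(\sum_j2^{jaq}e_j)^{p/q}$ and $\sum_j2^{jap}e_j$ are comparable to $\max_j2^{jap}e_j$. The second sum has integral $\sum_j2^{jsp}|A_j|$. □

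The letters $c,C$ denote positive constants depending only on $\rho$, or on $(\sigma,p,q)$. They may change from line to line.

## 1.3 Optimal Recovery with a General Noise Set

**Definition 1** *The modulus of continuity of a noise set $U$ is*
$$\Omega(U)=\sup\{\|\theta\|:\theta\in\Theta\cap U\}.$$

The familiar argument for the cube extends to this setting.

**Proposition 1** *Let $U$ be compact, convex and solid. The recipe of Section 1.1 has error at most $\kappa\,\Omega(U)$ for all $\theta\in\Theta$ and $u\in U$. Moreover $E^*(U)\ge2\Omega(U)/\kappa$.*

*Proof:* The admissible pairs $(y,\delta)$ form a closed set with compact sections. Taking the lexicographically smallest $\delta$ thus gives a Borel rule. If $y=\theta+u$, then $\delta=|u|$ is admissible, because $|\eta_{|u|}(y)|\le|\theta|$. Hence the rule returns some $\hat\theta\in\Theta$ with $y-\hat\theta\in U$.

Put $\xi=(\hat\theta-\theta)/2$. By convexity $\xi\in U$, and $|\xi|\le\max(|\theta|,|\hat\theta|)$. So $\xi$ is a sum of two disjointly supported members of $\Theta\cap U$, and (3) gives the upper bound. For the lower bound, note that if $\theta\in\Theta\cap U$, then both $\theta$ and $-\theta$ can produce the data $y=0$, and apply (4). □

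## 1.4 Statistical Model: Lower Bounds

Fix a class and a loss, and write $R=R(\Theta)$. Given a finitely supported prior $\mu$ on $\Theta$, draw $X\sim\mu$, observe $Y=X+z$, and draw $X'$ from the posterior. Given $Y$, the vectors $X$ and $X'$ are independent and identically distributed.

**Lemma 5** *If $P\{\|X-X'\|<a\}<1/4$, then $a\le\kappa R$.*

*Proof:* Otherwise there are $\omega<a/\kappa$ and a rule with $P\{\|\hat\theta(Y)-X\|\le\omega\}\ge1/2$. By conditional independence and Jensen's inequality, $X$ and $X'$ are both within $\omega$ of $\hat\theta(Y)$ with probability at least $1/4$. On that event (4) gives $\|X-X'\|<a$. □

### 1.4.1 Small Coefficients

The first bound is the standard hypercube method, adapted to a general loss.

**Lemma 6** *If $\theta\in\Theta$ and $\|\theta\|_\infty\le M$, where $M\ge1$, then $\|\theta\|\le7\kappa^2MR$.*

*Proof:* Replacing $\theta$ by $\theta/M$, we may take $M=1$. Let $X_I=\theta_Ib_I/14$, with the $b_I$ independent and uniform on $\{1,\dots,14\}$. Let $b'$ be a posterior draw of $b$. The pairs $(b_I,b_I')$ are independent. If $\phi_k$ is the density of $N(\theta_Ik/14,1)$, then

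$$P\{b_I=b_I'\}=\frac1{14}\sum_k\int\frac{\phi_k^2}{\sum_l\phi_l}\le\frac1{14^3}\sum_{k,l}\int\frac{\phi_k^2}{\phi_l}\le\frac e{14}<\frac15.$$

We can therefore couple $A=\{I:b_I=b'_I\}$ with a uniform random colouring of the indices, with colour classes $B_1,\dots,B_5$, so that $A\subset B_1$.

For $k\ne l$ we have $B_k\subset B_l^c$, so $\|\theta\|^\rho\le\|\theta1_{B_k^c}\|^\rho+\|\theta1_{B_l^c}\|^\rho$. At most one colour can then satisfy $\|\theta1_{B_k^c}\|<2^{-1/\rho}\|\theta\|$. By symmetry, the first colour does so with probability at most $1/5$. Since $|X-X'|\ge|\theta|1_{A^c}/14$, Lemma 5 applies with $a=2^{-1/\rho}\|\theta\|/14$. □

### 1.4.2 Large Coefficients

Put $\Lambda=2\sqrt{\log n}$. A *height* is a power of two in $[4,\Lambda]$. Let $\mathcal X_\lambda$ be the finite set of vectors whose nonzero coordinates are heights at least $\lambda$. Write $t\preceq x$ if $t=x1_T$ for some set $T$.

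**Definition 2** *A probability $\mu$ on $\mathcal X_\lambda$ is* spread *if*

$$\mu\{x:t\preceq x\}\le e^{-5\|t\|_2^2}\qquad\text{for all }t\in\mathcal X_\lambda. \tag{6}$$

*The* trimmed loss *of a vector $x\in\mathcal X_\lambda$ with support $S$ is*

$$N_\lambda(x)=\min\big\{\|x1_{S\setminus T}\|:\ T\subset S,\ \|x1_T\|_2^2\le e^{-\lambda^2}|S|\big\}.$$

Spread measures on sets appear in Talagrand (2010). They are central to the work of Alweiss, Lovett, Wu & Zhang (2021) on sunflowers and of Frankston, Kahn, Narayanan & Park (2021) on thresholds. The next proof carries the truncated second moment argument of Mossel, Niles-Weed, Sun & Zadik (2022) over to Gaussian noise and unequal heights.

**Lemma 7** *For each height $\lambda$, the set $\mathcal F_\lambda=\{x\in\Theta\cap\mathcal X_\lambda:N_\lambda(x)>\kappa R\}$ carries no spread probability.*

*Proof:* Suppose that it carries one, $\mu$. Put $a=\min_{\mathcal F_\lambda}N_\lambda>\kappa R$ and $\epsilon=e^{-\lambda^2}$. For a pair $(x,x')$ with supports $S,S'$, let

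$$Q=\|x1_{S'}\|_2^2,\qquad Q'=\|x'1_S\|_2^2.$$

Call the pair *bad* if $Q'\ge Q$ and $Q'>\epsilon|S|$. Suppose neither $(x,x')$ nor $(x',x)$ is bad, and say $Q'\ge Q$. Then $Q\le\epsilon|S|$, so

$$\|x-x'\|\ge\|x1_{S\setminus S'}\|\ge N_\lambda(x)\ge a.$$

It remains to show that bad pairs are rare.

Let $L_x(y)=\exp(\langle x,y\rangle-\|x\|_2^2/2)$ and $L=\sum_x\mu(x)L_x$. Relative to standard Gaussian measure in $y$, the triple $(X,X',Y)$ has density $\mu(x)\mu(x')L_xL_{x'}/L$. In particular $P\{L(Y)\le1/8\}\le1/8$. The Gaussian integral of $L_xL_{x'}$ is $e^{\langle x,x'\rangle}$, so by symmetry

$$P\{\|X-X'\|<a\}\le\frac18+16\sum_{(x,x')\text{ bad}}\mu(x)\mu(x')e^{\langle x,x'\rangle}.$$

For a bad pair, $\langle x,x'\rangle\le\sqrt{QQ'}\le Q'$. Fix $x$, and group the $x'$ according to $t=x'1_S$. We have $\|t\|_2^2=Q'>\epsilon|S|$, and also $\|t\|_2^2\ge\lambda^2$ since $t\ne0$. By (6), the sum over $x'$ is at most

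$$\sum_{\text{such }t}e^{-4\|t\|_2^2}\le\epsilon\,e^{-\epsilon|S|}\sum_{\mathrm{supp}\,t\subset S}e^{-2\|t\|_2^2}\le\epsilon\,e^{-\epsilon|S|}\Big(1+\sum_{l\ge0}e^{-2\cdot4^l\lambda^2}\Big)^{|S|}\le\epsilon.$$

Thus $P\{\|X-X'\|<a\}\le1/8+16e^{-16}<1/4$, which contradicts Lemma 5. □

## 1.5 Construction of the Noise Set

The plan is to turn the absence of spread priors into a noise set by duality, and then to compare the loss with its trimmed version. The duality step is the one between spread measures and fractional covers in Talagrand (2010).

**Lemma 8** *If $\mathcal F\subset\mathcal X_\lambda$ carries no spread probability, there is a closed, convex, solid set $U_{\mathcal F}$ such that $P\{z\notin U_{\mathcal F}\}\le e^{-\lambda^2}$ and $8x\notin U_{\mathcal F}$ for all $x\in\mathcal F$.*

*Proof:* If $\mathcal F$ is empty, take $\mathbb R^n$. Otherwise every probability on $\mathcal F$ violates (6) at some $t\ne0$. By the minimax theorem for finite games, there is a probability $g$ on $\mathcal X_\lambda\setminus\{0\}$ with

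$$\sum_{t\preceq x}g(t)e^{5\|t\|_2^2}>1\qquad\text{for all }x\in\mathcal F. \tag{7}$$

Define

$$\Psi(u)=\sum_tg(t)\,e^{-\|t\|_2^2/2}\prod_I\cosh(t_Iu_I),\qquad U_{\mathcal F}=\{u:\Psi(u)\le e^{\lambda^2}\}.$$

The function $\Psi$ is nondecreasing in each $|u_I|$. It is convex, being a positive combination of exponentials of linear forms. Since $E\Psi(z)=1$, Markov's inequality gives the probability bound.

Now let $x\in\mathcal F$. We have $\cosh(8h^2)\ge e^{7h^2}$ for $h\ge4$, and $\|t\|_2^2\ge\lambda^2$ for $t\neq0$. Hence (7) gives

$$\Psi(8x)\ge\sum_{t\preceq x}g(t)e^{6\|t\|_2^2}>e^{\lambda^2}.\qquad\square$$

**Definition 3** *For a power of two $M\ge4$, $W(M)$ is the least $W\ge0$ with the following property. If $x\in\mathcal X_M$ and $a\ge0$ satisfy*

$$N_\lambda(t)\le a\quad\text{for all heights }\lambda\ge M\text{ and all }t\in\mathcal X_\lambda\text{ with }t\preceq x, \tag{8}$$

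*then $\|x\|\le Wa$.*

This quantity depends on the loss but not on the class.

**Theorem 9** *For each power of two $M\ge4$ there is a compact, convex, solid set $U$ with $P\{z\notin U\}\le n^{-1}+2e^{-M^2}$ such that*

$$\|\theta1_{\{|\theta|\ge8M\}}\|\le16\kappa\,W(M)R\qquad\text{for all }\theta\in\Theta\cap U. \tag{9}$$

*Consequently $\Omega(U)\le C(M+W(M))R$, and $\Pi_n\le C(M+W(M))$.*

*Proof:* Intersect the cube $[-\Lambda,\Lambda]^n$ with the sets $U_{\mathcal F_\lambda}$ given by Lemmas 7 and 8, over all heights $\lambda\ge M$. The cube fails to contain $z$ with probability at most $1/n$, and the other failure probabilities sum to at most $2e^{-M^2}$.

Let $\theta\in\Theta\cap U$. Where $|\theta_I|\ge8M$, let $x_I$ be the largest power of two not exceeding $|\theta_I|/8$. Elsewhere let $x_I=0$. Each $t\preceq x$ satisfies $t\in\Theta$ and $8t\in U$, so it belongs to no $\mathcal F_\lambda$ with $\lambda\ge M$. Thus (8) holds with $a=\kappa R$. Since $|\theta|\le16x$ on the support of $x$, we obtain (9). Lemma 6 bounds the remaining coordinates, and Proposition 1 gives the last assertion. □

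**Lemma 10** *Every loss of index $\rho$ has $W(M)\le(7\log n/M^2)^{1/\rho}$.*

*Proof:* Let $x$ satisfy (8). Fix a height $\lambda\ge M$ and put $S^0=\{I:x_I=\lambda\}$. Applying (8) repeatedly gives sets $S^0\supset S^1\supset\cdots$ with

$$\|\lambda1_{S^k\setminus S^{k+1}}\|\le a,\qquad|S^{k+1}|\le e^{-\lambda^2}|S^k|.$$

These reach the empty set in at most $1+\log n/\lambda^2\le5\log n/\lambda^2$ steps. Summing over $\lambda=M,2M,\dots$, we have split $x$ into at most $7\log n/M^2$ disjoint pieces, each of loss at most $a$. Now apply (3). □

*Proof of Theorem 1[1]:* Choose a power of two $M$ between $4(\log n)^{1/(\rho+2)}$ and twice that value. Combine Theorem 9, Lemma 10 and Proposition 1. □

## 1.6 A Class that Separates the Two Models

The class is built in $K$ stages. At each stage the object has a sparse pattern of large coefficients, which can be confused with the large values of the noise. This pattern lies in a block whose position encodes all the earlier patterns.

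### 1.6.1 Construction

Fix real numbers $M_1\ge\dots\ge M_K\ge2$, put $d_k=\lceil e^{M_k^2}\rceil$, and write $[d]=\{1,\dots,d\}$. Given integers $m_k$, form a tree whose sets of nodes at depths $0,\dots,K$ are

$$V_0=\{\emptyset\},\qquad V_k=V_{k-1}\times[d_k]^{m_k}.$$

We require

$$m_k\ge d_k^4\,(1+\log|V_{k-1}|). \tag{10}$$

Since $\log|V_{k-1}|\ge m_{k-1}$ for $k\ge2$, the numbers $h_k=m_k/d_k^3$ then satisfy

$$h_k\ge d_K^{\,k},\qquad|V_{k-1}|\le e^{h_k/16}. \tag{11}$$

Assign to each $v\in V_{k-1}$ a codeword $\alpha(v)\in[d_k]^{m_k}$, so that the codewords of distinct nodes agree in at most $2m_k/d_k$ places. A random assignment does this with positive probability, because Chernoff's bound puts the chance of failure at no more than $|V_{k-1}|^2e^{-m_k/(3d_k)}<1$.

*Stage* $k$ is a set of indices $\mathcal J_k\subset\mathcal I_n$, identified with $[m_k]\times[d_k]\times[d_k]$. Different stages are disjoint. For a node $v\in V_{k-1}$ and a child $v'=(v,b)$, define the *block* of $v$ and the *pattern* of $v'$ by

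$$B(v)=\{(i,\alpha_i(v),l):i\in[m_k],\ l\in[d_k]\},\qquad S(v')=\{(i,\alpha_i(v),b_i):i\in[m_k]\}.$$

Thus $S(v')\subset B(v)\subset\mathcal J_k$, while

$$|S(v'')\cap B(v)|\le2m_k/d_k\qquad\text{if }v''\in V_k\text{ is not a child of }v. \tag{12}$$

For a leaf $w\in V_K$, let $w_k$ be its ancestor at depth $k$, with $w_K=w$, and put $x^w=\sum_kM_k1_{S(w_k)}$. Our class is

$$\Theta_K=\{\theta:|\theta|\le x^w\text{ for some leaf }w\}.$$

Its convex hull $\bar\Theta_K$ is also compact and solid. Each $\theta\in\bar\Theta_K$ satisfies

$$|\theta|\le\sum_w\nu(w)\,x^w \tag{13}$$

for some probability $\nu$ on the leaves. For $\theta\in\Theta_K$ we take $\nu$ to be a point mass. We write $\nu(v)$ for the mass of the leaves descending from $v$.

### 1.6.2 Deterministic Noise

**Lemma 11** *Let $U$ be any Borel set with $P\{z\in U\}\ge1/2$. There is $\theta\in\Theta_K$ with $E^*(U)\ge2\|\theta\|/\kappa$ such that, for every $k$, at least $m_k/8$ coordinates of stage $k$ have $|\theta_I|\ge M_k/2$.*

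*Proof:* We use $|z|$ to choose a leaf $w$, one stage at a time. Given $w_{k-1}$, inspect for each $i\in[m_k]$ the $d_k$ coordinates $(i,\alpha_i(w_{k-1}),l)$. *Mark* the first one with $M_k/2\le|z_I|\le M_k$, and let $b_i$ be its value of $l$. If there is none, let $b_i=1$. Put $w_k=(w_{k-1},b)$.

A coordinate falls in the required range with probability at least $(2\pi)^{-1/2}M_ke^{-M_k^2/2}\ge1/d_k$. Given the earlier stages, each $i$ therefore yields a mark independently, with probability at least $1-e^{-1}$.

Form $z'$ from $z$ by giving the marked coordinates fresh random signs. Conditionally on $|z|$ and the unmarked signs, $z$ and $z'$ are independent and identically distributed. Hence $P\{z\in U,\ z'\in U\}\ge1/4$.

The number of signs changed in stage $k$ is binomial, with $m_k$ trials and success probability at least $1/4$. By Hoeffding's inequality, it is below $m_k/8$ with probability at most $e^{-m_k/32}$. By (11), these probabilities sum to less than $1/4$.

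So in some outcome $z,z'\in U$ and every stage has at least $m_k/8$ changes. Put $\theta=(z-z')/2$. Then $|\theta|\le x^w$ and $\theta+z'=-\theta+z$. The objects $\pm\theta$ can produce the same data, and (4) completes the proof. □

### 1.6.3 Gaussian Noise

For $v\in V_{k-1}$, $1\le k\le K$, consider the energy of its block and the natural estimate of it:

$$e(v)=\sum_{I\in B(v)}\theta_I^2,\qquad\hat e(v)=\sum_{I\in B(v)}(y_I^2-1).$$

Call $v$ *active* if $\hat e(v)>6M_k^2m_k/d_k$. Call a node of depth at least one *decoded* if it is active or has an active descendant. Leaves are never decoded. For a leaf $w$, let $k(w)$ be the first $k\ge1$ such that $w_k$ is not decoded. Then $w_k$ is decoded exactly when $k<k(w)$.

**Lemma 12** *Fix $r>0$, and let $M_K$ exceed a sufficiently large constant depending on $r$. If $\theta$ satisfies (13), the following hold together with probability at least $1/2$.*

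*(a) Every decoded $v\in V_k$ has $\nu(v)>0$ and $\sum_{I\in S(v)}|z_I|^r\le C_rm_k$.*

*(b) For every leaf $w$ and every $k>k(w)$, $\ \sum_{I\in S(w_k)}|\theta_I|^r\le2m_k$.*

*Proof:* For $v\in V_{k-1}$,

$$\hat e(v)-e(v)=\sum_{I\in B(v)}(z_I^2-1)+2\sum_{I\in B(v)}\theta_Iz_I.$$

To the first sum apply the bound $P\{|\chi^2_N-N|>Nt\}\le2e^{-Nt^2/8}$, valid for $0<t<1$, with $N=d_km_k$ and $t=d_k^{-2}$. The second term is Gaussian, with variance at most $4M_k^2m_k\le4d_km_k$. Each term thus exceeds $m_k/d_k$ in absolute value with probability at most $2e^{-h_k/8}$. By (11), outside an event of probability at most $\sum_k4e^{-h_k/16}$,

$$|\hat e(v)-e(v)|\le2m_k/d_k\qquad\text{for all }k\text{ and all }v\in V_{k-1}. \tag{14}$$

Assume (14). From (12) and (13),

$$e(v)\le M_k\sum_{I\in B(v)}|\theta_I|\le M_k^2m_k\,(\nu(v)+2/d_k).$$

An active $v\in V_{k-1}$ must therefore have $\nu(v)>2/d_k$. As the $d_k$ are nonincreasing, a decoded $v\in V_k$ also has $\nu(v)>2/d_k$.

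There are at most $d_k$ nodes of $V_k$ with this much mass, and they do not depend on the data. By Chebyshev's inequality, they all satisfy $\sum_{S(v)}|z_I|^r\le2m_kE|z_I|^r$, except with probability at most $C_rd_k/m_k\le C_r/h_k$. By (11), the total failure probability is at most $C_r/d_K$, which is below $1/2$ for large $M_K$. This proves (a).

If $k>k(w)$, then $w_{k-1}$ is not active, and (14) gives $e(w_{k-1})\le8M_k^2m_k/d_k$. Separating the coordinates with $|\theta_I|\le1$ from the others, we get

$$\sum_{I\in S(w_k)}|\theta_I|^r\le m_k+M_k^r\,e(w_{k-1})\le m_k(1+8M_k^{r+2}/d_k)\le2m_k.\qquad\square$$

**Corollary 1** *Let $\hat\theta$ equal $y$ on the patterns of the decoded nodes, and zero elsewhere. For $\theta\in\Theta_K$, with probability at least $1/2$, the error $\xi=\hat\theta-\theta$ has at most $m_k$ nonzero coordinates in each stage $k$ and none outside the stages. At one stage it satisfies $|\xi_I|\le M_k$, and at all the others $\sum_{I\in\mathcal J_k}|\xi_I|^r\le C_rm_k$.*

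*Proof:* Let $\nu$ be the point mass at $w$. By (a), the decoded nodes are exactly the $w_k$ with $k<k(w)$. Use (a) at these stages, the bound $|\theta_I|\le M_k$ at stage $k(w)$, and (b) at the later stages. □

The opponent can thus force large errors at all $K$ stages, whereas Gaussian noise forces them at only one.

## 1.7 Translation into the Besov and Triebel Scales

We now prove parts [1] and [3] of Theorem 2. Part [2] and Theorem 3 are proved in the Appendix.

### 1.7.1 Upper Bound on the Price

Suppose that $M^2\ge C_0\log\log n$, with $C_0$ large, and let $x$ satisfy (8). Fix a height $\lambda\ge M$ and put $S=\{I:x_I=\lambda\}$. Assign a nonempty level $j$ to group $g\ge0$ when

$$e^{g\lambda^2/2}\le|S_j|<e^{(g+1)\lambda^2/2}.$$

There are at most $6\log n/\lambda^2$ groups. Let $G$ be the union of the $S_j$ in group $g$. Any set $T$ allowed in the definition of $N_\lambda(\lambda1_G)$ has

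$$|T|\le e^{-\lambda^2}(J+1)e^{(g+1)\lambda^2/2}\le\tfrac12e^{g\lambda^2/2}.$$

Removing $T$ leaves at least half of each level of $G$. By (5) and (8), $\|\lambda1_G\|\le Ca$. Different groups occupy different levels, so (5) gives

$$\|\lambda1_S\|\le Ca\,(\log n/\lambda^2)^{1/\tau}. \tag{15}$$

If $\tau<\infty$, we sum this geometric series over $\lambda$, using (3), and obtain

$$W(M)\le C(\log n/M^2)^{1/\tau}. \tag{16}$$

Theorem 9 with $M\asymp(\log n)^{1/(\tau+2)}$ gives the upper bound in [1].

In the cases of [3], we claim that $\|\lambda1_S\|\le Ca$.

1. If $\tau=\infty$, this is (15).

2. If $p=\infty$, keep one coordinate from each nonempty level. The loss is unchanged, and only one group remains.

3. If $s=0$ and $p,\tau<\infty$, discard the levels with $|S_j|<e^{-\lambda^2/2}\max_l|S_l|$. Their total contribution to $\sum_j|S_j|^{\tau/p}$ is at most $(J+1)e^{-\lambda^2\tau/(2p)}\le1$ times the largest term. At most two groups remain.

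There are $O(\log\log n)$ heights, so $W(M)\le C(\log\log n)^{1/\rho}$. Taking $M\asymp\sqrt{\log\log n}$ proves [3].

### 1.7.2 Lower Bound on the Price

Let $s\ne0$ and $p,\tau<\infty$. In Section 1.6 take all $M_k$ equal to a large number $M$, so that all $d_k$ equal $d=\lceil e^{M^2}\rceil$. Put

$$g=\Big\lceil\frac{6\log_2d}{|s|p}\Big\rceil,\qquad\Gamma=2^{g|s|p}\ge d^6,\qquad m_k=\lceil\Gamma^k\rceil.$$

Then $1+\log|V_{k-1}|\le1+4\Gamma^{k-1}\log d\le d^2\Gamma^{k-1}$, so (10) holds.

Place stage $k$ in level $j_k=J-kg$ if $s>0$, and in level $j_k=J-(K-k)g$ if $s<0$. Both $g$ and $\log\Gamma$ are $O(M^2)$. Hence, provided that

$$KM^2\le c_0\log n \tag{17}$$

with $c_0$ small, we have $j_k\ge J/2$ and $m_kd^2\le2^{J/2}$, and the stages fit.

By construction $2^{j_ksp}m_k$ is constant in $k$ to within a factor of 2. Multiplying the loss by a constant does not change its price. We may therefore rewrite (5), for sets $A$ contained in the stages, as

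$$\|1_A\|\asymp\Big(\sum_{k=1}^K\big(|A\cap\mathcal J_k|/m_k\big)^{\tau/p}\Big)^{1/\tau}. \tag{18}$$

Lemma 11 now gives

$$D(\bar\Theta_K)\ge D(\Theta_K)\ge cMK^{1/\tau}. \tag{19}$$

**Lemma 13** *Fix $0\le r_0<p$, and read $|\xi_I|^0$ as $1\{\xi_I\ne0\}$. If $\xi$ is supported on the stages and*

$$\sum_{I\in\mathcal J_k}\big(|\xi_I|^{r_0}+|\xi_I|^{2p}\big)\le Hm_k\qquad\text{for every }k,$$

*then $\|\xi\|\le CH^{1/p}K^{1/\tau}$, where $C$ may also depend on $r_0$.*

*Proof:* For $t=2^l$, $l\in\mathbb Z$, the set $A_t=\{I:t\le|\xi_I|<2t\}$ has at most $Hm_k\min(t^{-r_0},t^{-2p})$ points in stage $k$. By (18),

$$\|\xi1_{A_t}\|\le CH^{1/p}K^{1/\tau}\min(t^{1-r_0/p},t^{-1}).$$

Sum over $t$, using (3). □

Apply Corollary 1 with $r=2p$. By (18), the exceptional stage contributes at most $CM$ to the error. By Lemma 13 with $r_0=0$, the other stages contribute at most $CK^{1/\tau}$. So

$$R(\Theta_K)\le C(M+K^{1/\tau}).$$

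Choose $K=\lceil M^\tau\rceil$ and $M=c_1(\log n)^{1/(\tau+2)}$, with $c_1$ small enough for (17). Then $R(\Theta_K)\le CM$, while $D(\Theta_K)\ge cM^2$ by (19). This proves Theorem 2[1].

Theorem 1[2] is the Besov case $p=q=\rho$, with any $\sigma$ for which $s\ne0$. If $n$ is not of the form $2^{J+1}-1$, add unused coordinates to this weighted $\ell^\rho$ loss. Section 1.6 allows for them. □

## 1.8 Appendix

**Proof of Theorem 2[2].** The hypotheses make the loss a norm.

*Upper bound.* Let $\Theta$ be convex. We improve on Lemma 6 for coefficients of intermediate size. We claim that if $C_1$ is large, then for every height $\lambda$ the set

$$\mathcal F'_\lambda=\{\lambda1_S\in\Theta:\ \|1_S\|>C_1\lambda^{-1/p}R\}$$

carries no spread probability.

Suppose that it does, and draw $\lambda$ independent supports $S^1,\dots,S^\lambda$. Let $A^l$ be the part of $S^l$ lying in no other of these sets, and let $A=\bigcup_lA^l$. By convexity $\sum_l1_{S^l}\in\Theta$. Hence $1_A\in\Theta$, and Lemma 6 gives $\|1_A\|\le7\kappa^2R$.

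On the other hand, (6) shows that a given index belongs to $S^l$ with probability at most $e^{-5\lambda^2}\le1/(2\lambda)$. So $E(1_{A^l}\mid S^l)\ge\frac121_{S^l}$, and Jensen's inequality gives

$$E\|1_{A^l}\|^p\ge2^{-p}E\|1_{S^l}\|^p>2^{-p}C_1^pR^p/\lambda.$$

The sets $A^l$ are disjoint and $\tau/p\le1$. By (5) and the reverse Minkowski inequality, $\|1_A\|^p\ge c\sum_l\|1_{A^l}\|^p$. Taking expectations gives a contradiction for large $C_1$, which proves the claim.

Intersect the noise set of Theorem 9 with the sets $U_{\mathcal F'_\lambda}$ of Lemma 8, for all heights $\lambda<M$. This costs a further probability of at most $2e^{-16}$. Let $\theta\in\Theta$ lie in the intersection, and put $S=\{I:8\lambda\le|\theta_I|<16\lambda\}$. Then $\lambda1_S\notin\mathcal F'_\lambda$, so $\|\theta1_S\|\le C\lambda^{1/p^*}R$.

Sum over $\lambda<M$. Use Lemma 6 for the coordinates below 32, and (9) and (16) for those of size at least $8M$. The modulus is at most

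$$C\big(M^{1/p^*}+(\log n/M^2)^{1/\tau}\big)R.$$

The choice $M^{2+\tau/p^*}\asymp\log n$ gives the required bound.

*Lower bound.* Keep the construction of Section 1.7.2. We shall show that

$$R(\bar\Theta_K)\le C(M+M^{1/p}K^{1/\tau}). \tag{20}$$

Let $\mathcal S$ be the family of unions of patterns of decoded nodes which use at most $\lceil M\rceil$ patterns from each stage. Fix $\theta$ satisfying (13), and work on the event of Lemma 12 with $r=2p$.

1°. *Noise.* By Lemma 12(a) and Lemma 13 with $r_0=0$,

$$Z=\max_{S\in\mathcal S}\|z1_S\|\le CM^{1/p}K^{1/\tau}.$$

2°. *Approximation.* The right side of (13) is $M\sum_w\nu(w)\sum_k1_{S(w_k)}$. Split it as $F^<+F^=+F^>$, according as $k<k(w)$, $k=k(w)$ or $k>k(w)$. Partition the indices into sets $A^<,A^=,A^>$ by which of the three terms is largest. On each set, $|\theta|$ is at most three times the corresponding term.

The triangle inequality and (18) give $\|\theta1_{A^=}\|\le3\|F^=\|\le CM$.

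By Lemma 12(b) and the inequality $|\theta_I|^{2p-1}\le1+|\theta_I|^{2p}$,

$$\sum_{I\in A^>\cap\mathcal J_k}|\theta_I|^{2p}\le3M\sum_{w:\,k(w)<k}\nu(w)\sum_{I\in S(w_k)}|\theta_I|^{2p-1}\le9Mm_k.$$

On $A^<$ we use Maurey's sampling argument (Pisier 1981). For each stage $k$, draw $\lceil M\rceil$ leaves independently from $\nu$, and keep the pattern $S(w_k)$ whenever $k<k(w)$. One draw covers an index $I\in A^<\cap\mathcal J_k$ with probability $F_I^</M\ge|\theta_I|/(3M)$. The expected sum of $|\theta_I|^{2p}$ over the uncovered indices of $A^<\cap\mathcal J_k$ is therefore at most

$$\sum_{I\in\mathcal J_k}|\theta_I|^{2p}e^{-|\theta_I|/3}\le C\sum_{I\in\mathcal J_k}|\theta_I|\le CMm_k.$$

Choose at each stage an outcome meeting this bound, and let $S^*\in\mathcal S$ be the union of the patterns kept. Since $\sum_{\mathcal J_k}|\theta_I|\le Mm_k$, Lemma 13 with $r_0=1$ applies to the part of $\theta$ on $A^>\cup(A^<\setminus S^*)$. Altogether,

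$$\beta=\|\theta1_{(S^*)^c}\|\le C(M+M^{1/p}K^{1/\tau}).$$

3°. *Selection.* In the manner of Goldenshluger & Lepski (2011), let $\hat S\in\mathcal S$ minimize

$$\Delta(S)=\max_{S'\in\mathcal S}\|y1_{S'\setminus S}\|,$$

and put $\hat\theta=y1_{\hat S}$. We have $\Delta(\hat S)\le\Delta(S^*)\le\beta+Z$, so $\|\theta1_{S^*\setminus\hat S}\|\le\beta+2Z$. Hence $\|\hat\theta-\theta\|\le2\beta+3Z$, which proves (20).

Finally take $K=\lceil M^{\tau/p^*}\rceil$ and $M^{2+\tau/p^*}=c_1\log n$, with $c_1$ small enough for (17). Then $R(\bar\Theta_K)\le CM$, and (19) gives

$$\Pi_n^{\rm cvx}\ge cM^{1/p^*}\asymp(\log n)^{1/(\tau+2p^*)}.\qquad\square$$

**Proof of Theorem 3.** *Upper bound.* We evaluate $W(M)$ and apply Theorem 9. For $p=\infty$, a single coordinate cannot be trimmed, so $W(4)\le1$. For $p\le2$, let $x\in\mathcal X_4$ have support $S$. Any $T$ allowed in $N_4(x)$ satisfies

$$\|x1_T\|_p^p\le\|x1_T\|_2^2\le e^{-16}|S|\le\tfrac12\|x\|_p^p,$$

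so $W(4)\le2^{1/p}$.

For $2<p<\infty$, let $\lambda_0=M$ be a large power of two depending on $p$. Let $\lambda_{k+1}$ be the largest power of two with $\lambda_{k+1}^p\le\frac12e^{\lambda_k^2}$. Then $\lambda_{k+1}\ge e^{\lambda_k}$, so $O(\log^*n)$ bands $[\lambda_k,\lambda_{k+1})$ cover all heights from $M$ upward.

Let $x$ satisfy (8), and let $t$ be its restriction to the coordinates in band $k$, with support $S$. Any $T$ allowed in $N_{\lambda_k}(t)$ satisfies

$$\|t1_T\|_p^p\le\lambda_{k+1}^pe^{-\lambda_k^2}|S|\le\tfrac12\|t\|_p^p.$$

Thus $\|t\|_p^p\le2a^p$ in every band, and $W(M)\le C(\log^*n)^{1/p}$.

*Lower bound.* Since $\Pi_n\ge1$, only $2<p<\infty$ needs an argument. In Section 1.6 let $M_K$ be a large constant depending on $p$, and set

$$M_{k-1}=d_k^{\,6/(p-2)},\qquad H=M_1^pd_1^5,\qquad m_k=\lceil H/M_k^p\rceil.$$

Then $M_{k-1}^{p-2}\ge2M_k^{p-2}$, and so $\sum_km_k\le H$. For $k\ge2$,

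$$\log|V_{k-1}|=\sum_{l<k}m_l\log d_l\le4H\sum_{l<k}M_l^{2-p}\le8Hd_k^{-6}.$$

Condition (10) follows, because $H/M_k^p\ge2d_k^4$ and $d_k^2\ge16M_k^p$.

The stages use at most $Hd_1^2\le d_1^8$ coordinates. We have $M_{k-1}\le\exp\exp M_k$ and $d_1^8\le\exp\exp M_1$, so the construction fits in $\mathbb R^n$ with $K\ge c\log^*n$ for large $n$.

Corollary 1 with $r=p$ gives $R(\Theta_K)^p\le2H+C\sum_km_k\le CH$. Lemma 11 gives $D(\Theta_K)^p\ge cKH$. Hence $\Pi_n\ge c(\log^*n)^{1/p}$. □

## 1.9 References

Alweiss, R., Lovett, S., Wu, K. & Zhang, J. (2021), 'Improved bounds for the sunflower lemma', *Annals of Mathematics* **194**, 795–815.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. & Siegel, J. W. (2025), 'Optimal recovery meets minimax estimation', arXiv:2502.17671.

Donoho, D. L. (1994), 'Statistical estimation and optimal recovery', *Annals of Statistics* **22**, 238–270.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. & Picard, D. (1995), 'Wavelet shrinkage: Asymptopia?', *Journal of the Royal Statistical Society, Series B* **57**, 301–369.

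Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. & Picard, D. (1997), Universal near minimaxity of wavelet shrinkage, *in* D. Pollard, E. Torgersen & G. L. Yang, eds, 'Festschrift for Lucien Le Cam', Springer, New York, pp. 183–218.

Frankston, K., Kahn, J., Narayanan, B. & Park, J. (2021), 'Thresholds versus fractional expectation-thresholds', *Annals of Mathematics* **194**, 475–495.

Frazier, M., Jawerth, B. & Weiss, G. (1991), *Littlewood-Paley Theory and the Study of Function Spaces*, American Mathematical Society, Providence, RI.

Goldenshluger, A. & Lepski, O. (2011), 'Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality', *Annals of Statistics* **39**, 1608–1632.

Juditsky, A. & Nemirovski, A. (2020), 'On polyhedral estimation of signals via indirect observations', *Electronic Journal of Statistics* **14**, 458–502.

Mossel, E., Niles-Weed, J., Sun, N. & Zadik, I. (2022), 'A second moment proof of the spread lemma', arXiv:2209.11347.

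Nemirovskii, A. (1985), 'Nonparametric estimation of smooth regression functions', *Izv. Akad. Nauk SSSR Tekhn. Kibernet.* **3**, 50–60 (in Russian).

Neykov, M. (2023), 'On the minimax rate of the Gaussian sequence model under bounded convex constraints', *IEEE Transactions on Information Theory* **69**, 1244–1260.

Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey, *in* 'Séminaire d'Analyse Fonctionnelle 1980–1981', École Polytechnique, Palaiseau.

Prasadan, A. & Neykov, M. (2024), 'Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints', arXiv:2412.03832.

Talagrand, M. (2010), Are many small sets explicitly small?, *in* 'Proceedings of the 42nd ACM Symposium on Theory of Computing', pp. 13–35.
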